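# Selection Consistency of Bayesian Spanning Tree Partitions: Uniform Trees Succeed Where Minimum Spanning Trees Fail

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies whether a Bayesian spanning tree partition model learns its partition, a question left open by Luo, Sang and Mallick (2021). The answer depends on the law of the tree. For the uniform spanning tree, on two-dimensional designs of bounded degree with regular true clusters, we prove that the posterior selects the true number of clusters once the signal-to-noise ratio exceeds a constant. The prior is supported on all contiguous partitions and charges only a multiple of $\log n$ per cluster. The posterior misclassifies $O(\sqrt n)$ locations, which is the optimal order, and finds clusters of logarithmic size. It concentrates on the true partition when the squared signal-to-noise ratio is a large multiple of $\log n$. For the random minimum spanning tree prior, selection consistency is false. On a nonuniformly sampled square with a straight boundary, the posterior probability of the true partition tends to zero at every signal-to-noise ratio, and no choice of penalty is consistent for both large and small clusters.

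**Keywords:** contiguous clustering, number of clusters, Peierls argument, posterior selection consistency, random spanning trees

## 1. Introduction

Cutting edges of a random spanning tree is a convenient way to put a prior on the contiguous partitions of a graph. Teixeira et al. (2019) draw the tree uniformly. Luo et al. (2021), in their Bayesian spatially clustered coefficient (BSCC) model, use the minimum spanning tree of independent edge weights. Their simulations recover the number and shapes of the clusters almost perfectly, but their theorem concerns only the regression mean. They leave consistency for the partition as an open problem.

The problem is delicate when the signal-to-noise ratio is fixed. A positive fraction of the locations along a boundary is then misclassified, so no single partition dominates the posterior. The true partition can have prior mass as small as $e^{-\Theta(\sqrt n)}$, while a spurious cluster costs only a power of $n$. To decide whether spurious clusters appear, one must compare such marginal likelihoods to within a polynomial factor.

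Our main contribution is to make this comparison for the uniform spanning tree (UST). Everything else in the one-covariate BSCC model is kept, including the unknown variance, the unrestricted number of clusters and the logarithmic penalty. We show that the posterior selects the correct number of clusters at a constant signal-to-noise ratio, and we bound its classification errors in every ball simultaneously.

Our second contribution is a counterexample for the minimum spanning tree (MST) prior, under the same assumptions. When sampling is nonuniform, this prior can reward the splitting of true clusters by a factor exponential in $\sqrt n$. A stronger signal does not help, because a split cluster fits the data equally well.

Section 2 reviews earlier work. Section 3 describes the model, states the results and outlines the argument. Section 4 discusses what remains open. The proofs are in the Appendix.

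## 2. Related Work

The closest result is due to Huang and Sang (2025), who establish consistency of the partition and of the number of clusters for a UST prior on a grid of blocks. With $J^2$ blocks and a fixed truth, their log-penalty per cluster must dominate $n/J+J^2\log n$, and hence $n^{2/3}$. Their true clusters must have comparable areas. Bhattacharyya and Sang (2026) extend this approach to Bregman losses with a nearly linear penalty. Huang et al. (2026a) add local variable selection, and Huang et al. (2026b) improve the rate by learning the coarsening. All of these works reduce the partition space. We use the full space, and lower the penalty to order $\log n$, the order familiar from one-dimensional change points (Yao, 1988). Our theorem does not contain that of Huang and Sang, which allows random designs, several covariates and weaker signals.

Zheng et al. (2024) prove clustering consistency for a different spanning forest model under asymptotic separation of the clusters. Miller and Harrison (2014) show that some exchangeable mixtures are inconsistent for the number of components. Babson et al. (2024) study how the MST and UST laws differ. We know of no earlier result separating the two laws by posterior consistency.

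Our proofs use the contour counting idea of Peierls (1936), a boxing inequality in the spirit of Gustin (1960), and the logarithmic energy estimate of Moser (1961). Aizenman et al. (1999) and Barlow and Masson (2011) obtain crossing and volume estimates for the UST on $\mathbb Z^2$ from Wilson's algorithm. Lemma 10 is of this kind, but it holds for every local subtree, up to a boundary roughened by classification errors.

## 3. Methodology

### 3.1 Prior Models for Contiguous Partitions

Let $G=(V,E)$ be a connected graph on $n$ locations in $\mathbb R^2$, with repeated locations allowed. Under the *UST prior*, a spanning tree of $G$ is drawn uniformly. Under the *MST prior*, it is the minimum spanning tree of i.i.d. Uniform$(0,1)$ edge weights. Independently, the number of clusters has the distribution

$$p_k\propto(1-c)^k,\qquad k=1,\dots,n,\quad 0\le c<1 .$$

Deleting $k-1$ uniformly chosen tree edges gives a partition $\pi=\{C_1,\dots,C_k\}$.

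### 3.2 The Hierarchical Model

Given $\pi$, let $\beta_i=b_l$ for $i\in C_l$. As in Luo et al. (2021),

$$y_i\overset{ind.}{\sim}\mathrm N(x_i\beta_i,\sigma^2),\qquad (b_1,\dots,b_k)\mid\sigma^2,\lambda\sim \mathrm N_k(0,\lambda^{-1}\sigma^2I_k),$$

with $\sigma^2\sim\mathrm{IG}(a_0/2,b_0/2)$ and $\lambda\sim\mathrm{Gamma}(c_0/2,d_0/2)$. The four hyperparameters are fixed. We write $\Pi_n(\cdot\mid y)$ for the posterior.

### 3.3 Theoretical Properties

The data are generated with a fixed noise level $\sigma^*$ and a vector $\beta^*$ that equals $b_j^*$ on $C_j^*$. Here $\pi^*=\{C_1^*,\dots,C_{k^*}^*\}$ is a partition into connected sets. The signal-to-noise ratio is

$$\Delta=\min_{j\ne l}|b_j^*-b_l^*|/\sigma^* .$$

Distances are in the maximum norm, and $B(o,r)$ is a closed ball. An edge is inside a set if both its endpoints are. For a true cluster $C$, let $L_C=\max(1,\operatorname{diam}C)$. For $X\subseteq C$, let $\partial_CX$ be the set of edges between $X$ and $C\setminus X$. We assume the following for a constant $K_0$.

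**(C1)** Edges have length at most 1, and each ball of radius 1 contains at most $K_0$ vertices.

**(C2)** $1\le|x_i|\le K_0$, $\ 2\le k^*\le K_0$ and $\max_j|b_j^*|\le n^{K_0}$.

**(C3)** *Short boundaries.* Some $\Gamma\subseteq V$ contains the endpoints of all edges between true clusters. Each $\Gamma\cap C_j^*$ has at most $K_0$ connected components, and $|\Gamma\cap B(o,r)|\le K_0r$ for all $o\in\mathbb R^2$ and $r\ge1$.

**(C4)** *No bottlenecks.* For every true cluster $C$, every $v\in C$ and every $1\le r\le10L_C$, the set $A=C\cap B(v,r)$ has at least $r^2/K_0$ vertices, and

$$\min\{|A\cap X|,|A\setminus X|\}\le K_0\,r\,|\partial_CX\cap B(v,K_0r)|\quad\text{for all }X\subseteq C .$$

Assumption (C1) fixes the unit of length and bounds the degrees. The graph need not be planar. Assumptions (C3) and (C4) are discrete forms of properties of bounded Lipschitz domains. In particular, (C4) is the usual relative isoperimetric inequality, a type of condition that is stable under rough isometries (Coulhon and Saloff-Coste, 1995). Clusters may be nonconvex, have holes and differ greatly in size. The assumptions imply that $\operatorname{diam}V$ and $|\Gamma|$ are $O(\sqrt n)$. Nothing is assumed about the partitions that compete with $\pi^*$.

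**Theorem 1** *(Consistency under the UST prior) Assume (C1)–(C4). There is a constant $M$, depending only on $K_0$, $\sigma^*$ and $a_0,b_0,c_0,d_0$, with the following property. Suppose that $1-c=n^{-\alpha}$ for a fixed $\alpha\ge M$, and that*

$$\Delta\ge M,\qquad \Delta^2\min_j|C_j^*|\ge M\alpha\log n .$$

*Then, under the UST prior, the posterior probability of the following event tends to one in probability: $k=k^*$, and the clusters can be numbered so that the misclassified set $S=\bigcup_j(C_j\setminus C_j^*)$ satisfies*

$$|S\cap B(v,r)|\le\frac{M(r+\log n)}{\Delta^2}\qquad\text{for all }v\in V,\ r\ge1. \tag{1}$$

The proof is given in Appendices A.1–A.4. Taking $r=\operatorname{diam}V$ and $r=1$ in (1) gives the next result.

**Corollary 2** *(Classification rate and selection consistency) Under the conditions of Theorem 1, the posterior concentrates on partitions that misclassify a fraction $O(\Delta^{-2}n^{-1/2})$ of the locations. If also $\Delta^2>M(1+\log n)$, then $\Pi_n(\pi=\pi^*\mid y)\to1$ in probability.*

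Both orders in $n$ are optimal. On a square lattice with a straight boundary, mark every third boundary vertex on one side. Any subset of the marked vertices can change cluster while (C1)–(C4) continue to hold. If the subset is uniformly random and $x_i=1$, even the best rule misclassifies the marked vertices independently with probability $\Phi(-\Delta/2)$. Thus order $\sqrt n$ errors are unavoidable at fixed $\Delta$, and exact recovery requires $\Delta^2$ to be at least of order $\log n$.

We now turn to the MST prior.

**Definition 3** *Let $m$ be a fixed even integer, let $a\to\infty$, and put $L=(m+2)a$. The banded design has $m$ locations at each site in the first $a$ and the last $a$ rows of $\{1,\dots,L\}^2$, and one location at every other site. Locations are adjacent if their Euclidean distance is at most 1, and $x_i=1$.*

This is a radius-based nearest neighbor graph on a square with two densely sampled bands.

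**Theorem 4** *(Inconsistency under the MST prior) There are constants $m$ and $\Delta_1$ such that the following hold for the banded design under the MST prior and (C2).*

*(a) Let $\pi^*$ consist of the left and right halves of the square, and suppose that $-\log(1-c)\le\sqrt n/8$. Then $\Pi_n(\pi=\pi^*\mid y)\to0$ in probability, whatever the value of $\Delta$. If $\Delta\ge\Delta_1$, then also $\Pi_n(k>k^*\mid y)\to1$ in probability.*

*(b) Let $\pi^*$ consist of a square $C_2^*$ in the lower left corner and its complement, with $\Delta^2|C_2^*|=o(\sqrt n)$. If $-\log(1-c)\ge\sqrt n/8$, then $\Pi_n(k=1\mid y)\to1$ in probability.*

The proof is in Appendix A.5, where we also check (C3) and (C4) for both partitions. Part (a) covers $1-c=n^{-\alpha}$ for every $\alpha$. Now fix a large $\Delta$ and take $|C_2^*|\asymp n^{1/4}$ in part (b). By Theorem 1, one UST prior selects the right number of clusters for both truths. By Theorem 4, no sequence $c=c_n$ achieves this for the MST prior.

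### 3.4 Proof Strategy

We round each cluster value to the nearest true value and compare the posterior with a reference model that uses only the true values. A Peierls argument controls the reference model. The main task is to show that rounding loses only a polynomial factor per cluster.

A cluster with rounding error $u$ and diameter $r$ can gain about $|u|r$ in log-likelihood by following the boundary, where the residuals are biased. We examine it at the scale $h\asymp1/|u|$, so that the gain is bounded per square of side $h$. We then show that a piece of a uniform tree nearly fills a solid patch near most squares that it visits. On such patches the wrong value is detectable, and the resulting loss outweighs the gain.

For Theorem 4, a minimum spanning tree that crosses the boundary only once must link all light boundary edges by light paths. Both dense bands have very light boundary edges, and a very light path through the sparse band is improbable. Two additional cuts remove the need for this path.

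## 4. Conclusions and Discussion

With a uniform tree, the BSCC model learns the number of clusters under a logarithmic penalty and without any coarsening. With a minimum spanning tree it can fail, however strong the signal. This is a reason to prefer the uniform tree, for which an exact Gibbs update is available (Bhattacharyya et al., 2026).

Our constants are not optimized, and the density ratio $m$ in Theorem 4 is large. The theorems concern exact posteriors, one covariate and graphs of bounded degree. They do not cover the i.i.d. random designs of Luo et al. (2021), whose degrees are unbounded. We do not know whether $k$ is consistent for every fixed $\Delta>0$, or whether the MST prior is consistent on a homogeneous lattice.

## Appendix A. Proofs

We rescale so that $\sigma^*=1$, and take $n$ large. The letter $K$ denotes a constant that may change between occurrences and depends only on $K_0$, $\sigma^*$ and $a_0,b_0,c_0,d_0$. Since degrees are bounded, at most $n^{KJ}e^{Ks}$ vertex sets have at most $s$ vertices and at most $J$ components.

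Put $\langle f,g\rangle=\sum_ix_i^2f_ig_i$, with norm $\|\cdot\|$. The vector $\xi_i=y_i/x_i-\beta_i^*$ is standard Gaussian for this inner product. With $t=\sigma^{-2}$, the likelihood ratio against the truth is $\mathrm{LR}=g(t)e^{t\ell(\beta)}$, where

$$g(t)=t^{n/2}e^{-(t-1)\|\xi\|^2/2},\qquad \ell(\beta)=\langle\xi,\beta-\beta^*\rangle-\tfrac12\|\beta-\beta^*\|^2 .$$

By the counting bound and $Ee^{\chi_1^2/4}=\sqrt2$, there is a constant $K_1$ such that

$$\mathcal G_1=\Big\{\xi:\ \sum_{i\in U}x_i^2\xi_i^2\le K_1(|U|+\log n)\text{ for all connected }U\Big\}$$

has probability tending to one. Let $\mathcal G_1'$ be the set of vectors within supremum distance $\Delta/400$ of $\mathcal G_1$.

### A.1 The Reference Model

**Lemma 5** *Let $C$ be a true cluster, $o\in C$ and $1\le r\le5L_C$. Suppose that $X\subseteq C$ contains at most half of $C\cap B(o,2r)$. Then $X\cap B(o,r)$ can be covered by balls of radius at least 1 whose radii sum to at most $K|\partial_CX\cap B(o,2K_0r)|$.*

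**Proof** If $|X\cap B(o,2r)|\ge r^2/(2K_0)$, then (C4) gives at least $r/K$ boundary edges, and one ball suffices.

Otherwise, for each $v\in X\cap B(o,r)$, the set $X$ contains at most half of $C\cap B(v,r)$. Let $r_v\ge1$ be the smallest of $r,r/2,r/4,\dots$ with this property. Either $r_v<2$, or $X$ contains more than half of $C\cap B(v,r_v/2)$. In both cases $|X\cap B(v,r_v)|\ge r_v^2/K$, so (C4) gives $|\partial_CX\cap B(v,K_0r_v)|\ge r_v/K$. By the Vitali lemma, the balls $B(v,K_0r_v)$ have a disjoint subfamily whose threefold enlargements cover $X\cap B(o,r)$. Summing over this subfamily proves the claim. ■

A *coloring* is a map $z:V\to\{1,\dots,k^*\}$, and $z^*$ is the true coloring. The *errors* of $z$ form the set $S(z)=\{i:z_i\ne z_i^*\}$. Write $b_z^*=(b^*_{z_i})_i$ and $\mathbf e=b_z^*-\beta^*$. Let $H_z$ be the graph of edges whose endpoints have the same color.

A component of $C_j^*\setminus S(z)$ is a *core* if it contains more than half of $C_j^*$, and a *pocket* otherwise. A *state* is a pair $(z,F)$, where $F$ is a spanning forest of $H_z$ with any number $\kappa(F)$ of trees. We call $F$ *maximal* if its trees span the components of $H_z$. Let $\nu(z,F)$ be $\kappa(F)$ minus the number of cores. Distinct cores have distinct colors, so $\nu\ge0$.

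Weights $\omega_i(j)$, $j\ne z_i^*$, are *admissible* if, for some $\xi'\in\mathcal G_1$,

$$0\le\omega_i(j)\le\exp\{200(x_i\xi_i')^2-\Delta^2/400\}\quad\text{for all }i,j .$$

With $\theta=n^{-K_2}$, define

$$Z_\omega=\sum_{(z,F)}\theta^{\nu(z,F)}\prod_{i\in S(z)}\omega_i(z_i).$$

We write $Z_\omega[\cdot]$ for the sum restricted by a condition.

**Lemma 6** *There is a constant $K_2$ such that, for $\Delta\ge K$, all admissible weights and all balls of radius $r\ge1$,*

$$Z_\omega\le e^{K(r+\log n)}Z_\omega[S\cap B(o,r)=\emptyset],\qquad Z_\omega\le2Z_\omega[\nu=0].$$

**Proof** We may take $r$ to be an integer. We map each state $(z,F)$ to a state $(z',F')$ with no errors in $B(o,r)$, and bound the weight of the preimages.

*The new coloring.* Let $\Sigma_R=B(o,R+1)\setminus B(o,R)$. Take the least integer $R\ge r$ such that every vertex in $\Sigma_R$ lies in a core and $|\Sigma_R\cap\Gamma|\le4K_0$. Let $W=S(z)\cap B(o,R)$ and $w=|W|$. Obtain $z'$ by giving $W$ its true colors.

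A pocket that meets $B(o,R)$ lies inside it, and its boundary edges in its true cluster end in $W$. By Lemma 5 with radius $L_C$, these pockets and $W$ together meet at most $Kw$ shells. By (C3), at most $R/4$ earlier shells contain more than $4K_0$ vertices of $\Gamma$. Hence $R\le K(r+w)$.

Under $z'$, every old core is contained in a new core. Every vertex of $B(o,R+1)$ also lies in a new core, since either it is joined to $\Sigma_R$ within its true cluster and the ball, or that whole cluster lies in $B(o,R)$. Therefore each component of $H_{z'}$ without a core avoids the ball, and is a component of $H_z$ without a core.

*The new forest.* Let $\Gamma'=\Gamma\cap B(o,R+1)$. Let $U$ consist of $\Gamma'$, $W$ and the neighbors of $W$, so that $|U|\le K(r+w)$. Delete the edges of $F$ that touch $W$. Then add edges of $H_{z'}$ inside $U$ for as long as this is possible without a cycle, and call the result $F_1$. Finally add $J$ further edges to obtain a maximal forest $F'$ of $H_{z'}$. All choices follow a fixed rule.

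By the preceding description of components,

$$d:=\nu(z,F)-\nu(z',F')\ge0 .$$

Moreover, $d\ge1$ if $F$ is not maximal, or if a component of $H_z$ without a core meets $B(o,r)$.

Call a component of $W$ an *island* if it avoids $\Gamma$, and let $I$ be the number of islands. No edge of $H_z$ leaves an island, so each island contains a tree of $F$.

Each $\Gamma'\cap C_j^*$ has at most $5K_0$ components, because a component either meets $\Sigma_R$ or is a component of $\Gamma\cap C_j^*$. So at most $K$ trees of $F_1$ meet $\Gamma'$. These trees contain the components of $W$ that are not islands, together with their neighbors, because a path cannot leave a true cluster without meeting $\Gamma$. Every other tree of $F_1$ has a vertex outside $W$ and contains the whole $F$-tree of that vertex, which avoids $W$. Thus $\kappa(F_1)\le\kappa(F)-I+K$. The number of cores has not decreased, so $\kappa(F)-\kappa(F')\le d$. It follows that

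$$I+J\le d+K .$$

*Counting preimages.* Fix $(z',F')$, $w$ and $d$. A preimage is determined by $R$, the set $W$, its old colors, the $J$ added edges and the old edges inside $U$. The set $W\cup\Gamma'$ has at most $I+K$ components and $K(r+w)$ vertices. So there are at most $n^{K(d+1)}e^{K(r+w)}$ preimages. Apply the definition of $\mathcal G_1$ to the components of $W\cup\Gamma'$. The total weight of these preimages is then at most the weight of $(z',F')$ times

$$\theta^d\,n^{K(d+1)}\exp\{K(r+w)-\Delta^2w/400\}, \tag{2}$$

where $K$ does not depend on $K_2$.

Take $K_2=2K+2$ and $\Delta^2\ge400(K+1)$. Summing (2) over $w,d\ge0$ proves the first inequality. Every state with $\nu\ge1$ has $d\ge1$ for some ball $B(v,1)$, $v\in V$. Summing (2) over $v$, $w$ and $d\ge1$ gives $Z_\omega[\nu\ge1]\le KZ_\omega/n$, which proves the second. ■

For $t\in[1/2,2]$, define the *reference law* and its normalizing constant by

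$$P_\xi(z,F)=\theta^{\nu(z,F)}e^{t\ell(b_z^*)}/Z(\xi).$$

We write $E_\xi$ for its expectation, and suppress $t$ in the notation.

**Lemma 7** *Let $\xi\in\mathcal G_1'$ and $\Delta\ge K$. Then $P_\xi(\nu=0)\ge1/2$. Let $B_l$ be balls of radii $r_l\ge1$, let $\gamma_l\in[0,1]$, and put $\gamma(i)=\max\{\gamma_l:i\in B_l\}$, with $\max\emptyset=0$. Then*

$$E_\xi\exp\Big\{0.49\,t\sum_i\gamma(i)x_i^2\mathbf e_i^2\Big\}\le\exp\Big\{K\sum_l\gamma_l(r_l+\log n)\Big\}.$$

**Proof** If $|s|\ge\Delta$ and $|\xi_i-\xi_i'|\le\Delta/400$, then $\xi_is-0.01s^2\le100(\xi_i')^2-s^2/200$. Hence the weights of $P_\xi$ are admissible, and remain so after multiplication by $\exp(0.49tx_i^2\mathbf e_i^2)$ on any set of vertices. The first claim follows from Lemma 6.

Suppose that all $\gamma_l=1$. Apply Lemma 6 to the increased weights, one ball at a time. This is allowed because forbidding errors in a ball amounts to setting its weights to zero. Once no ball contains an error, the increased and original weights agree, and the bound follows.

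In general $\gamma(i)=\int_0^1\mathbf 1\{i\in\bigcup_{l:\gamma_l>s}B_l\}\,ds$, so Hölder's inequality reduces the claim to the case just proved. ■

### A.2 Local Structure of the Uniform Tree

Let $U$ be a set of vertices that contains no whole component of a graph $H$. The *wired forest* of $U$ is the UST of the graph obtained by identifying all vertices outside $U$. The *branch* of a vertex is its path to the outside. The *trees* are the components of the forest restricted to $U$.

**Lemma 8** *(Feder and Mihail, 1992; Wilson, 1996; see Lyons and Peres, 2016, Chapter 4)*

*(i) Take a uniform maximal forest of $H$, and condition on the states of all edges with no endpoint in $U$. Every increasing event of the remaining edges is then at least as likely as under the wired forest of $U$.*

*(ii) The wired forest can be generated by running loop-erased random walks from the vertices of $U$, in any order, each stopped on reaching the outside or an earlier branch.*

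Part (i) combines the spatial Markov property with the fact that identifying vertices makes a UST stochastically smaller. Put $K_3=14K_0$.

**Lemma 9** *There is a constant $c_1>0$ with the following property. Let $v\in V$ and $r\ge4$. Suppose that $B(v,K_3r)$ contains at most $c_1r$ errors of $z$ and no whole component of $H_z$. Let $P$ be a path in $H_z$ from $v$ to the outside of $B(v,2r)$. Then at least $c_1r^2$ vertices of $B(v,r)$ have the color of $v$. From each of them, simple random walk on $H_z$ hits $P$ before leaving $B(v,K_3r)$ with probability at least $c_1$.*

**Proof** Let $C=C^*_{z_v}$. The path has a correctly colored vertex $o\in C$ within distance $c_1r$ of $v$, and another at distance at least $(2-c_1)r$ from $v$. Hence $L_C\ge r$. For small $c_1$, the first claim follows from (C4) applied to $B(o,r/2)$.

Let $\varphi$ be the hitting probability, set to zero outside $B(v,K_3r)$. It is superharmonic in that ball. Suppose that $\varphi(v')\le s_0$ at a vertex $v'\in B(v,r)$ of color $z_v$, where $0<s_0<1/2$. By the minimum principle, $H_z$ has a path $P'$ from $v'$ to the outside of the ball on which $\varphi\le s_0$.

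Let $f=\log(\varphi+s_0)$. Let $\psi$ equal 1 on $B(v,K_3r/2)$, vanish outside $B(v,K_3r)$, and be linear in the distance from $v$ in between. With sums over edges of $H_z$,

$$0\le\sum_i\frac{\psi_i^2}{\varphi_i+s_0}\sum_{j\sim i}(\varphi_i-\varphi_j)=\sum_{\{i,j\}}\Big[(\psi_i-\psi_j)^2-\big(\psi_ie^{(f_j-f_i)/2}-\psi_je^{(f_i-f_j)/2}\big)^2\Big].$$

By (C1), $\sum(\psi_i-\psi_j)^2\le K$. So the sum of $(f_i-f_j)^2$ over edges inside $B(v,K_3r/2)$ is at most $K$. By the Cauchy–Schwarz inequality, over the same edges,

$$\sum|f_i-f_j|\le Kr. \tag{3}$$

For $s\in(\log2s_0,0)$, let $X=\{i\in C\setminus S(z):f_i>s\}$. Within $B(v,2r)$, and apart from errors, $X$ contains $P$ and $C\setminus X$ contains $P'$. Apply Lemma 5 at $o$, with radius $3r$, to whichever of the two sets is smaller in $B(o,6r)$, and add unit balls around the errors. This covers the part of $P$ or of $P'$ in $B(v,2r)$.

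Each of these paths crosses an annulus of width $r$, so the radii of the cover sum to at least $r/8$. For small $c_1$, it follows that $|\partial_CX\cap B(o,6K_0r)|\ge r/K$. At most $K_0c_1r$ of these edges touch an error. So, for small $c_1$, at least $r/K$ of them are edges of $H_z$ across which $f$ passes the level $s$. Integrating over $s$ and using (3) gives $\log\{1/(2s_0)\}\le K$. Decreasing $c_1$ once more proves the lemma. ■

Suppose that the conditions on errors and components hold at the radii $r(2K_3)^i$, $0\le i<J$, and that the corresponding balls lie in $U$. Generate the branch of $v$ first, and apply Lemma 9 at each radius in turn. For every $v'\in B(v,r)$ of the same color as $v$, we obtain

$$\mathrm{pr}(v\text{ and }v'\text{ lie in different trees of the wired forest of }U)\le(1-c_1)^J. \tag{4}$$

For a half-open dyadic square $Q$ with side $h$ and center $o$, put $Q^+=B(o,(K_3+4)h)$. Given a negative power of two $\delta$, a *cell* of $Q$ is the intersection of a true cluster with a dyadic square of side $\delta h$ that meets $B(o,2h)$.

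**Lemma 10** *For every $\varepsilon\in(0,1/2)$ there are $\delta,\delta_1>0$ and a power of two $h_0$ with the following property. Suppose that $h\ge h_0$, and that $Q^+$ contains at most $\delta_1h$ errors and no whole component of $H_z$. Let $T$ be a uniform maximal forest of $H_z$. Call $Q$ good if every component of $T$ restricted to $Q^+$ that meets $Q$ contains at least a fraction $1-\varepsilon$ of some cell with at least $\delta_1h^2$ vertices. Then, given the edges not inside $Q^+$, the square $Q$ is good with probability at least $1-\varepsilon$.*

**Proof** Let $U=B(o,(K_3+3)h)$. The same property for components restricted to $U$ is stronger and is increasing. By Lemma 8(i), it suffices to prove it for the trees of the wired forest of $U$. We choose $\rho$, $\delta$, $\delta_1$ and $h_0$ in this order.

**Step 1:** We show that, with probability at least $1-\varepsilon/2$, every tree that meets $Q$ has more than $\rho h^2$ vertices in $B(o,2h)$.

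Call an integer $R\in[h,2h]$ *clean* if, for every $s\ge1$, at most $c_1s$ errors in $Q^+$ have distance from $o$ in $[R-2K_3s,R+2K_3s]$. By the Vitali lemma on the line, at most $K\delta_1h\le h/2$ of these integers are not clean. List the clean integers in decreasing order, and take consecutive groups $\mathcal R_0,\mathcal R_1,\dots$ of sizes $\lfloor2^{-j-2}h\rfloor$. Let $R_j=\max\mathcal R_j$, or $R_j=h$ if the group is empty. Put $\rho_j=16^{-j}\rho$.

Call $v\in B(o,R_{j+1})$ *$j$-thin* if its tree has at most $\rho_jh^2$ vertices in $B(o,R_j)$. Suppose that a tree violates the claim. It has at least one vertex in every $B(o,R_j)$, so there is a first $j\ge0$ for which it has more than $\rho_{j+1}h^2$ vertices in $B(o,R_{j+1})$. All these vertices are $j$-thin, and $\rho_jh^2\ge1$.

Fix $j$ with $\rho_jh^2\ge1$ and a vertex $v\in B(o,R_{j+1})$, and condition on its branch $P$. Let

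$$s=\max\{4,\,2h\sqrt{\rho_j}/c_1\}\le Kh\sqrt{\rho_j}.$$

Choose $N_j\ge2^j\rho^{-1/2}/K-3$ radii in $\mathcal R_j$ that are at least $4K_3s$ from each other and from $R_j$. For each of them, choose a vertex of $P$ whose distance from $o$ is within 1 of that radius. The balls of radius $K_3s$ around these vertices lie in $B(o,R_j)$, are more than 1 apart, and satisfy the conditions of Lemma 9.

Let $B'$ be one of these balls. In the wired forest of $B'\setminus P$, the number of vertices joined to $P$ inside $B'$ has mean at least $c_1^2s^2$, by Lemmas 8(ii) and 9. It is at most $Ks^2$. Hence it is at least $c_1^2s^2/2>\rho_jh^2$ with probability at least a constant $c_2>0$. By Lemma 8(i), this remains true given $P$ and the edges in the other balls. So $v$ is $j$-thin with probability at most $(1-c_2)^{N_j}$.

By Markov's inequality, the claim fails with probability at most

$$\sum_{j\ge0}K16^j\rho^{-1}\exp(-2^j\rho^{-1/2}/K),$$

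which is below $\varepsilon/2$ for small $\rho$.

**Step 2:** Assign each cell to a tree that has the most vertices in it, and call the other vertices of the cell *stray*. Apply (4) with $r=\delta h$, using all radii up to $h$. This is allowed if $\delta_1\le c_1\delta$ and $\delta h_0\ge4$. The expected number of stray vertices is then at most $K\delta^{1/K}h^2+\delta_1h$. For small $\delta$ and $\delta_1$, there are at most $\varepsilon\rho h^2/4$ stray vertices with probability at least $1-\varepsilon/2$.

On this event, the cells with a stray fraction above $\varepsilon$ contain at most $\rho h^2/4$ vertices in total. For small $\delta_1$, the cells with fewer than $\delta_1h^2$ vertices contain at most $K\delta^{-2}\delta_1h^2\le\rho h^2/4$. A tree with more than $\rho h^2$ vertices in $B(o,2h)$ therefore has a vertex that is not stray and lies in neither kind of cell. The cell of that vertex is as required. ■

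### A.3 Comparison with the Reference Model

A *pattern of order $k$* consists of a set $D\subseteq V$ and, for each power of two $h\in[1,2n)$, a family $\mathcal A_h$ of dyadic squares of side $h$ that meet $V$. We require that $D$ and the families $\mathcal A_h$ have at most $k$ components in total. Here squares of equal side are adjacent if their closures meet. Write

$$d=|D|,\qquad\bar d=d+k\log n,\qquad N=\sum_h|\mathcal A_h| .$$

**Lemma 11** *There is a constant $K_4\ge1$ such that every pattern has a subfamily $\mathcal Q$ of $q$ squares with the following properties.*

*(i) The sets $Q^+$, $Q\in\mathcal Q$, are disjoint.*

*(ii) If $Q\in\mathcal Q$ has side $h$, then $Q^+$ meets neither $D$ nor any square of the pattern with side at most $h/K_4$.*

*(iii) $N\le K(q+\bar d)$.*

**Proof** Discard $Q\in\mathcal A_h$ if $Q^+$ meets $D$, or meets $(Q')^+$ for a square $Q'$ of the pattern with side $h'\le h/K_4$. A component of $D$ with $s$ vertices causes at most $K(1+s/h)$ discards at scale $h$. A component of $\mathcal A_{h'}$ with $s$ squares causes at most $K(1+sh'/h)$. Summing over the $O(\log n)$ scales gives at most $K\bar d+KN/K_4$ discards. Choose $K_4$ so that the last term is at most $N/2$.

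Say that two remaining squares conflict if their enlargements meet. Their sides are then within a factor $K_4$, so each square has a bounded number of conflicts. A greedy selection keeps a fixed fraction of the remaining squares. ■

Fix one such $\mathcal Q$ for each pattern. Counting connected sets and using (iii) shows that at most $e^{K(q+\bar d)}$ patterns of order $k$ have given values of $q$ and $d$.

Let $\mathcal F_k$ be the set of spanning forests of $G$ with $k$ trees, numbered by a fixed rule. For $b\in\mathbb R^k$ and $F\in\mathcal F_k$, let $\beta(F,b)$ equal $b_l$ on the $l$th tree. Rounding each $b_l$ to a nearest true value gives a coloring $z(F,b)$.

**Proposition 12** *There are constants $K_5,\Delta_0$ and $\eta\in(0,1/2)$, and an event $\mathcal G\subseteq\mathcal G_1$ with probability tending to one, such that the following holds. For all $\Delta\ge\Delta_0$, $|t-1|\le\eta$, $k\ge1$, $b\in\mathbb R^k$ and sets $\mathcal E$ of colorings,*

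$$E\Big[\frac{\mathbf 1_{\mathcal G}(\xi)}{Z(\xi)}\sum_{F\in\mathcal F_k:\,z(F,b)\in\mathcal E}e^{t\ell(\beta(F,b))}\Big]\le n^{K_5k}\sup_{\xi\in\mathcal G_1'}P_\xi(\mathcal E)^{1/40}.$$

**Proof** Let $\Lambda$ be a large constant, to be fixed at the end. Choose $\varepsilon\le1/(8K_4K_0^2)$ with $2\varepsilon^{1/5}\le e^{-\Lambda}$, and take $\delta,\delta_1,h_0$ from Lemma 10. Then choose a large $u_0$, and finally a small $\eta$ and a large $\Delta_0\ge800u_0h_0$. In this proof, $K$ depends on none of these choices.

**Step 1:** We define $\mathcal G$. Put $\tau=\sqrt{\delta_1}\,u_0h_0/(16K_0)$. A square is *loud* for a vector $f$ if $|\langle f,\mathbf 1_X\rangle|\ge\tau\|\mathbf 1_X\|$ for one of its nonempty cells $X$. For large $u_0$, a square is loud for $\xi$ with probability at most $K\delta^{-2}e^{-\tau^2/2}\le\varepsilon$. These events are independent within each family $\mathcal Q$.

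Let $\mathcal G$ be the part of $\mathcal G_1$ on which, for every pattern of every order, at most $q/5+\bar d$ squares of $\mathcal Q$ are loud. One pattern violates this with probability at most $2^q\varepsilon^{q/5+\bar d}\le e^{-\Lambda(q+\bar d)}$. For large $\Lambda$, a union bound gives $\mathrm{pr}(\mathcal G)\to1$.

**Step 2:** We attach a pattern to each $F$. Let $u_l$ be $b_l$ minus its rounded value. Let $D$ be the union of the trees with $|u_l|>u_0$. The *scale* of any other tree is the largest power of two $h<2n$ with $h|u_l|\le u_0h_0$. Thus $h\ge h_0$, and $h|u_l|>u_0h_0/2$ unless $h\ge n$. Let $\mathcal A_h$ consist of the squares of side $h$ that meet a tree of scale $h$. This is a pattern of order $k$.

Let $\mathbf u$ be the vector that vanishes on $D$ and equals $u_l$ on each other tree $l$. Define

$$\gamma(i)=\max\{1/h:\ i\in Q^+\text{ for some }Q\in\mathcal A_h\},\qquad Y(z)=\sum_i\gamma(i)x_i^2\mathbf e_i^2 .$$

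For a component of $\mathcal A_h$ with $s$ squares, the enlargements lie in a ball of radius $Ksh$. So Lemma 7 and Lemma 11(iii) give, for $\xi\in\mathcal G_1'$,

$$E_\xi e^{0.49tY}\le e^{K(q+\bar d)},\qquad E_\xi e^{0.49t\|\mathbf e\mathbf 1_D\|^2}\le e^{K\bar d}. \tag{5}$$

We also have, for every coloring,

$$|\langle\mathbf u,\mathbf e\rangle|\le\frac{u_0h_0}{\Delta}Y\le\frac{Y}{100},\qquad\|\mathbf u\|^2\le K(u_0h_0)^2N. \tag{6}$$

**Step 3:** We remove the rounding errors by a change of measure. Write $\beta=\beta(F,b)$ and $z=z(F,b)$. At a vertex $i\in D$ in tree $l$, the difference $s=\beta_i-\beta_i^*$ satisfies $|s|\ge\max(|u_l|,|\mathbf e_i|/2)$. Therefore

$$(\xi_is-s^2/2)-(\xi_i\mathbf e_i-\mathbf e_i^2/2)\le2\xi_i^2-u_l^2/8+\tfrac7{16}\mathbf e_i^2 .$$

On $\mathcal G_1$, it follows that

$$t\ell(\beta)\le t\ell(b_z^*)+t\langle\xi-\mathbf e,\mathbf u\rangle-\tfrac t2\|\mathbf u\|^2+\Theta,$$

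where $\Theta=K\bar d-u_0^2d/16+\tfrac7{16}t\|\mathbf e\mathbf 1_D\|^2$ does not depend on $\xi$. Translating $\xi$ by $t\mathbf u$ in the Gaussian integral yields

$$E\Big[\mathbf 1_{\mathcal G}(\xi)\frac{e^{t\ell(\beta)}}{Z(\xi)}\Big]\le e^{\Theta+t(t-1)\{\|\mathbf u\|^2/2+\langle\mathbf u,\mathbf e\rangle\}}\,E\Big[\mathbf 1_{\mathcal G}(\xi+t\mathbf u)\frac{e^{t\ell(b_z^*)}}{Z(\xi+t\mathbf u)}\Big]. \tag{7}$$

By (6), the exponent in front is at most $\Theta+N+tY/100$ for small $\eta$. If $\xi+t\mathbf u\in\mathcal G$, then $\xi\in\mathcal G_1'$, and (5) and (6) give

$$\frac{Z(\xi)}{Z(\xi+t\mathbf u)}=E_{\xi+t\mathbf u}\,e^{-t^2\langle\mathbf u,\mathbf e\rangle}\le e^{K(q+\bar d)} .$$

Extend $F$ to a maximal forest $T$ of $H_z$. Each pair $(z,T)$ arises from at most $n^k$ forests $F$, and $e^{t\ell(b_z^*)}/Z(\xi)\le\theta^{-k}P_\xi(z,T)$.

Let $\mu$ be the measure $\mathbf 1_{\mathcal G_1'}(\xi)P_\xi(z,T)\,\mathrm{pr}(d\xi)$ on triples $(\xi,z,T)$ with $T$ maximal. Its mass is at most one. Given $(\xi,z)$, the forest $T$ is uniform.

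Fix a pattern. Let $\mathcal B$ be the event that some $F\in\mathcal F_k$ with $F\subseteq T$ has this pattern, has $z(F,b)=z$, and satisfies $\xi+t\mathbf u\in\mathcal G$. The sum of (7) over forests with this pattern and with $z\in\mathcal E$ is at most

$$e^{K(q+\bar d)-u_0^2d/16}\int e^{\frac7{16}t\|\mathbf e\mathbf 1_D\|^2}\,e^{tY/100}\,\mathbf 1_{\mathcal B}\,\mathbf 1_{\mathcal E}\,d\mu .$$

Apply Hölder's inequality to the four factors, with exponents $10/9$, $20$, $40$ and $40$. By (5), the sum is at most

$$e^{K(q+\bar d)-u_0^2d/16}\,\mu(\mathcal B)^{1/40}\mu(\mathcal E)^{1/40}. \tag{8}$$

**Step 4:** We show that

$$\mu(\mathcal B)\le3e^{-\Lambda(q-10\bar d)}. \tag{9}$$

We may assume $q\ge10\bar d$. On $\mathcal B$, fix a forest $F$ as in its definition. We claim that every $Q\in\mathcal Q$, of side $h$, has at least one of the following properties.

1. $Q^+$ contains a whole component of $H_z$ or an edge of $T\setminus F$.
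2. $Q$ is loud for $\xi+t\mathbf u$.
3. $Q$ is loud for $\xi$.
4. $Q^+$ contains more than $\delta_1h$ errors.
5. $Q$ satisfies the conditions of Lemma 10 but is not good.

Suppose that properties 1, 4 and 5 fail. Then $h<n$, since otherwise $Q^+\supseteq V$. Some tree of $F$ of scale $h$ meets $Q$, and it contains a fraction at least $1-\varepsilon$ of a cell $X$ with $|X|\ge\delta_1h^2$. By Lemma 11(ii), $|\mathbf u_i|\le K_4u_0h_0/h$ throughout $X$. Hence

$$|\langle\mathbf u,\mathbf 1_X\rangle|\ge|X|\frac{u_0h_0}{h}\Big(\frac{1-\varepsilon}2-\varepsilon K_4K_0^2\Big)\ge|X|\frac{u_0h_0}{4h}.$$

This gives $|\langle t\mathbf u,\mathbf 1_X\rangle|\ge2\tau\|\mathbf 1_X\|$, so property 2 or 3 holds. The claim follows.

The components of $H_z$ and the edges of $T\setminus F$ number $k$ in total, so at most $k\le\bar d$ squares have property 1. At most $q/5+\bar d$ have property 2. Thus one of properties 3, 4 and 5 holds for at least $q/5$ squares.

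These three properties do not depend on $F$. For property 3, the event in question has measure at most $2^q\varepsilon^{q/5}\le e^{-\Lambda q}$, by independence. Lemma 10 gives the same bound for property 5. For property 4, the event implies $Y\ge\Delta^2\delta_1q/5$, which by (5) has measure at most $e^{-\Lambda q}$ when $\Delta_0$ is large. This proves (9).

**Combining parts:** Insert (9) in (8) and sum over patterns. The result is at most

$$3\mu(\mathcal E)^{1/40}\sum_{q,d\ge0}\exp\big\{K(q+\bar d)-\Lambda q/40+\Lambda\bar d/4-u_0^2d/16\big\}.$$

Take $\Lambda\ge40(K+1)$ and $u_0^2/16\ge K+\Lambda/4+1$. Both series then converge, and the proposition follows. ■

### A.4 Proof of Theorem 1

We use the following consequence of (C2) several times. On $\mathcal G_1$, for $t\in[1/2,2]$ and cluster values among the $b_j^*$, moving $t$ and the values by at most $n^{-K}$ changes $\log\mathrm{LR}$ by at most 1. When $k$ is bounded, such a neighborhood has prior mass at least a negative power of $n$, because the prior of $b$ given $t$ is a multivariate Student distribution. We call this the *neighborhood bound*.

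**Step 1:** We show that $\Pi_n(|t-1|>\eta\mid y)\to0$ in probability.

Any spanning tree can be changed into one that induces $\pi^*$ by exchanging at most $K_0|\Gamma|$ edges. Hence the UST induces $\pi^*$ with probability at least $n^{-K|\Gamma|}$. By the neighborhood bound, on $\mathcal G_1$,

$$\int\mathrm{LR}\,d\Pi\ge e^{-K\sqrt n\log n}, \tag{10}$$

where $\Pi$ is the prior.

Fix a small $\varepsilon'>0$. Choose $J$ with $(1-c_1)^J\le\varepsilon'$, and put $R=4K_3(2K_3)^J$. Since $|\Gamma|=O(\sqrt n)$, we can select order $n$ edges $\{v,v'\}$ whose balls $B(v,R+1)$ are disjoint and avoid $\Gamma$. These balls contain no whole true cluster, because each true cluster meets $\Gamma$.

By Lemma 8(i) and (4) with $z=z^*$, each pair is joined in the tree within its ball with probability at least $1-\varepsilon'$, given the edges in the other balls. Each cut affects at most one ball, and $\Pi(k>n^{2/3})\le e^{-n^{2/3}}$. So, outside a set of prior mass $2e^{-n^{2/3}}$, we have $\beta_v=\beta_{v'}$ for at least a fraction $1-3\varepsilon'$ of the pairs.

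Consider the fraction of pairs with

$$(y_v/x_v-y_{v'}/x_{v'})^2\le x_v^{-2}+x_{v'}^{-2}.$$

When $\beta_v=\beta_{v'}$, this inequality has probability $2\Phi(\sqrt t)-1$. For small $\varepsilon'$, Hoeffding's inequality therefore gives a test $\phi$ of the truth against the remaining parameters with $|t-1|>\eta$, whose two error probabilities are exponentially small in $n$. Hence

$$E\Big[(1-\phi)\int_{|t-1|>\eta}\mathrm{LR}\,d\Pi\Big]\le3e^{-n^{2/3}} .$$

Together with (10), this proves the claim.

**Step 2:** The prior mass of $F\in\mathcal F_k$ is proportional to $n^{-\alpha k}\binom{n-1}{k-1}^{-1}$ times the number of spanning trees that contain $F$. This product lies between $n^{-\alpha k-k}$ and $n^{-\alpha k+2k}$.

States with $\nu=0$ have at most $k^*$ trees, and by Lemma 7 they carry at least half of $Z(\xi)$. By the neighborhood bound, the posterior normalizing constant for these weights is at least $n^{-\alpha k^*-K}g(t)Z(\xi)$ on $\mathcal G_1$. This holds for every $t\in[1/2,2]$. Use this bound at each $t$, and integrate Proposition 12 over the prior of $(b,t)$. For a constant $K_6$ we obtain

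$$E\big[\mathbf 1_{\mathcal G}\,\Pi_n(k\text{ clusters},\ z\in\mathcal E,\ |t-1|\le\eta\mid y)\big]\le n^{\alpha(k^*-k)+K_6k}\sup P_\xi(\mathcal E)^{1/40}, \tag{11}$$

where the supremum is over $\xi\in\mathcal G_1'$ and $|t-1|\le\eta$.

**Step 3:** For $k>k^*$, we have $k\le(k^*+1)(k-k^*)$. Take $\mathcal E$ to be the set of all colorings. If $\alpha\ge K_6(K_0+1)+1$, the sum of (11) over $k>k^*$ is $O(1/n)$.

Let $\mathcal E_1$ be the set of colorings in which some true cluster consists entirely of errors. Let $\mathcal E_2$ be the set of those whose errors violate (1). Apply Lemma 7 to single balls, together with Markov's inequality. For large $M$,

$$P_\xi(\mathcal E_1)\le\sum_je^{K(|C_j^*|+\log n)-\Delta^2|C_j^*|/5}\le n^{K-M\alpha/10},$$

$$P_\xi(\mathcal E_2)\le\sum_{v\in V}\sum_{r=1}^\infty e^{(K-M/10)(r+\log n)}\le n^{K+1-M/10}.$$

So, for large $M$, the sum of (11) over $k\le k^*$ with $\mathcal E=\mathcal E_1\cup\mathcal E_2$ tends to zero.

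**Combining parts:** With posterior probability tending to one, $k\le k^*$ and $z\notin\mathcal E_1\cup\mathcal E_2$. All $k^*$ colors then occur. Hence $k=k^*$, the clusters are the color classes, and (1) holds. ■

### A.5 Proof of Theorem 4

We first check the assumptions for the two halves, and for a corner square of side at most $L/2$. Here $K_0$ depends on $m$. Assumption (C1) is immediate. For (C3), take the layer of sites on each side of the boundary. The volume bound in (C4) is also immediate.

Any two sites of $A=C\cap B(v,r)$ are joined within $A$ by a horizontal and a vertical segment through their coordinatewise maximum. Each edge lies on $O(r^3)$ of the resulting paths between locations. Hence $|A\cap X|\,|A\setminus X|\le O(r^3)\,|\partial_CX\cap B(v,r)|$, which gives (C4).

From now on, $K$ is an absolute constant that does not depend on $m$, and $a$ is large given $m$. Let $w=ma$ be the height of the sparse band. Then $n=3wL\le6w^2$. For the two halves, $\Gamma$ consists of the two middle columns, and $|\Gamma|=6w$.

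**Step 1:** We bound from below the prior mass of refinements of the two halves. Call an edge inside a dense band *light* if its weight is at most $1/m$. Call an edge inside the sparse band light if its weight is at most $1/2$. Consider the event that, within each band, no edge between the halves is light and each of the two middle columns is connected by light edges.

In a dense band, the first requirement has probability $(1-1/m)^{m^2a}\ge4^{-w}$. A column is connected if a given path through its first site is light and every later vertex has a light edge to the preceding site. This has probability at least $m^{-m}2^{-w}$. In the sparse band, the requirements have probability at least $2^{-3w}$. So the event has probability at least $m^{-4m}2^{-11w}$.

On this event, any two crossing edges in the same band lie on a cycle whose other edges are light. The MST therefore has at most three crossing edges, and three cuts can produce a refinement of $\pi^*$. Let $g_{\max}=g(n/\|\xi\|^2)$ be the maximum of $g$. Since $11\log2<8$, the neighborhood bound gives, with probability tending to one,

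$$\int\mathrm{LR}\,d\Pi\ge p_4\,g_{\max}\,e^{-8w}. \tag{12}$$

**Step 2:** Let $z$ be a coloring with at most $a/2$ errors. Each dense band has at least $a/2$ rows without errors, and hence at least $mw/2$ edges between different colors.

Suppose that the MST has exactly one edge between different colors. For any other such edge, the tree path between its endpoints uses that tree edge and consists of edges of smaller weight. So, if both dense bands contain such an edge of weight at most $m^{-1/2}$, the sparse band is crossed by a path with all weights at most $m^{-1/2}$. For large $m$, it follows that

$$\mathrm{pr}(\text{the MST has one edge between colors})\le2(1-m^{-1/2})^{mw/2}+L(4m^{-1/2})^{w-1}\le m^{-w/4}. \tag{13}$$

**Step 3:** We bound the likelihood for $k\le2$. Round $\beta$ to a coloring $z$ with $s$ errors, so that $\|\beta-\beta^*\|^2\ge\Delta^2s/4$. If $z$ is constant, then $\ell(\beta)\le\|\xi\|^2-n\Delta^2/32$.

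Otherwise the color classes are the two clusters. A component of $S(z)$ that avoids $\Gamma$ must be a whole cluster, so there are at most two such components. Choose one root in each component and explore the neighbors. Degrees are at most $5m$, so the number of possible colorings with $s$ errors is at most

$$(n+1)^22^{6w}2^{5ms}\le e^{K(w+ms)} .$$

The vector $\beta-\beta^*$ lies in a space of dimension at most four determined by $z$. Let $\xi_z$ be the projection of $\xi$ on this space. By a chi-square tail bound and a union bound, with probability tending to one, all such $\beta$ satisfy

$$\ell(\beta)\le\|\xi_z\|^2-\tfrac14\|\beta-\beta^*\|^2\le K(w+ms)-\Delta^2s/16 .$$

Thus $\ell(\beta)\le Kw$ when $s\le a/2$. When $s>a/2$, including the case of constant $z$, we have $\ell(\beta)\le-20w$ provided that $\Delta\ge\Delta_1(m)$.

Finally,

$$\sup_t\mathrm{LR}=g_{\max}\{1-2\ell(\beta)/\|\xi\|^2\}^{-n/2}.$$

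Since $\|\xi\|^2/n\to1$ in probability and $w=o(n)$, this is at most $g_{\max}e^{Kw}$ in the first case and $g_{\max}e^{-15w}$ in the second.

**Combining parts:** There are at most $e^{Kw}$ relevant colorings with $s\le a/2$. In part (a), $p_2\le p_1$ and $p_1/p_4=(1-c)^{-3}\le e^{w}$. By (12), (13) and Step 3, with probability tending to one,

$$\Pi_n(k\le2\mid y)\le2e^{9w}\big(e^{-15w}+e^{Kw}m^{-w/4}\big).$$

This tends to zero if $m$ is a sufficiently large absolute constant. For the event $\pi=\pi^*$, use the coloring $z^*$ in place of the rounded one. Then $\ell(\beta)\le\|\xi_{z^*}\|^2\le Kw$ for every $\Delta$, and only the second term is needed. This proves (a).

In part (b), the constant vector $b_1^*$ has $\ell=O_P(1+\Delta^2|C_2^*|)=o_P(\sqrt n)$. The neighborhood bound with $k=1$ gives $\int\mathrm{LR}\,d\Pi\ge e^{-o_P(\sqrt n)}$. On the other hand,

$$E\int_{k\ge2}\mathrm{LR}\,d\Pi=\Pi(k\ge2)\le1-c\le e^{-\sqrt n/8}.$$

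Markov's inequality completes the proof. ■

## References

M. Aizenman, A. Burchard, C. M. Newman, and D. B. Wilson. Scaling limits for minimal and random spanning trees in two dimensions. *Random Structures & Algorithms*, 15:319–367, 1999.

E. Babson, M. Duchin, A. Iseli, P. Poggi-Corradini, D. Thurston, and J. Tucker-Foltz. Models of random spanning trees. arXiv:2407.20226, 2024.

M. T. Barlow and R. Masson. Spectral dimension and random walks on the two dimensional uniform spanning tree. *Communications in Mathematical Physics*, 305:23–57, 2011.

S. Bhattacharyya and H. Sang. Consistent spatial clustering of complex objects via Bregman geometry. arXiv:2610.04166, 2026.

S. Bhattacharyya, H. Sang, and B. Mallick. DISCCO: Distance-based Bayesian spatial clustering of complex objects with node-frailty centrality. arXiv:2609.34671, 2026.

T. Coulhon and L. Saloff-Coste. Variétés riemanniennes isométriques à l'infini. *Revista Matemática Iberoamericana*, 11:687–726, 1995.

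T. Feder and M. Mihail. Balanced matroids. In *Proceedings of the 24th ACM Symposium on Theory of Computing*, pages 26–38, 1992.

W. Gustin. Boxing inequalities. *Journal of Mathematics and Mechanics*, 9:229–239, 1960.

K. Huang and H. Sang. Consistent Bayesian spatial domain partitioning using predictive spanning tree methods. arXiv:2508.08324, 2025.

K. Huang, X. Peng, H. Sang, and L. Lu. Consistent Bayesian local spatial feature selection with application to spatial multimodal omics. arXiv:2605.30658, 2026a.

K. Huang, X. Peng, and H. Sang. A consistent Bayesian adaptive quotient graph framework for graph-informed random partition models. arXiv:2611.17778, 2026b.

Z. T. Luo, H. Sang, and B. Mallick. A Bayesian contiguous partitioning method for learning clustered latent variables. *Journal of Machine Learning Research*, 22:1–52, 2021.

R. Lyons and Y. Peres. *Probability on Trees and Networks*. Cambridge University Press, 2016.

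J. W. Miller and M. T. Harrison. Inconsistency of Pitman–Yor process mixtures for the number of components. *Journal of Machine Learning Research*, 15:3333–3370, 2014.

J. Moser. On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics*, 14:577–591, 1961.

R. Peierls. On Ising's model of ferromagnetism. *Proceedings of the Cambridge Philosophical Society*, 32:477–481, 1936.

L. V. Teixeira, R. M. Assunção, and R. H. Loschi. Bayesian space-time partitioning by sampling and pruning spanning trees. *Journal of Machine Learning Research*, 20(85):1–35, 2019.

D. B. Wilson. Generating random spanning trees more quickly than the cover time. In *Proceedings of the 28th ACM Symposium on Theory of Computing*, pages 296–303, 1996.

Y.-C. Yao. Estimating the number of change-points via Schwarz' criterion. *Statistics & Probability Letters*, 6:181–189, 1988.

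Y. Zheng, L. L. Duan, and A. Roy. Consistency of graphical model-based clustering: Robust clustering using Bayesian spanning forest. arXiv:2409.19129, 2024.
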